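\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic,algorithm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title{Reduced dual approximations for vector-valued variables of interest: sharp bounds in terms of scalar widths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For uniformly well-posed parameter-dependent linear equations in Hilbert spaces, we ask whether a vector-valued variable of interest is harder to reduce than the hardest of its normalized scalar functionals. Let $w_k$ be the supremum, over these functionals, of the Kolmogorov $k$-width of the set of dual solutions. We prove that an interpolation at fewer than $4k$ parameter values, corrected in a space of dimension less than $8k$, approximates the operator-valued dual solution with error at most $20\kappa\sqrt k\,w_k$, where $\kappa$ is the condition number. The bound holds in operator norm and uniformly in the parameter. It needs no regularity in the parameter and no compactness of the output operator, and in this generality the factor $\sqrt k$ is optimal. A greedy algorithm attains the resulting algebraic rates. We also consider a single dual space of dimension $n$, without interpolation, for $l$ outputs with $w_k\le(k+1)^{-\nu}$. For large $n$, the worst-case error of the best such space is of order $l^{\max(\nu,1/2)}n^{-\nu}$, with an extra factor $\log(2l)$ exactly when $\nu=1/2$.
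\end{abstract}

\section{Introduction}

We study the repeated evaluation of a variable of interest $s(\xi)$ defined by
\begin{equation}\label{eq:problem}
A(\xi)u(\xi)=b(\xi),\qquad s(\xi)=L(\xi)u(\xi),
\end{equation}
where $A(\xi)$ and $L(\xi)$ are linear operators, $\xi$ ranges over a set $\Xi$, and $s(\xi)$ belongs to a Hilbert space $Z$. Reduced basis methods replace $u(\xi)$ by an element $\widetilde u(\xi)$ of a low-dimensional space. When $Z=\mathbb{R}$, one also reduces a dual problem, and the error on $s(\xi)$ is then bounded by the product of the primal and dual errors \cite{PierceGiles,Rozza}.

Zahm, Billaud-Friess and Nouy \cite{ZBN} extended this ``squared effect'' to vector-valued variables. The dual solution becomes the operator $Q(\xi)=A(\xi)^{-*}L(\xi)^*$, and they approximate it with one reduced space shared by all the components of $s(\xi)$. Their analysis shows how the error depends on this space, but not how large the space has to be or how many factorizations of $A(\xi)$ are needed to build it. Shared dual spaces are also used for randomized error estimation \cite{SZP}.

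Each unit vector $z\in Z$ defines a scalar-valued variable $(s(\xi),z)_Z$, whose dual solution is $Q(\xi)z$. The difficulty of the hardest of these scalar problems is measured by the \emph{scalar widths}
\begin{equation}\label{eq:wk}
w_k=\sup_{\|z\|_Z=1}d_k\big(\{Q(\xi)z:\xi\in\Xi\}\big),
\end{equation}
where $d_k$ is the Kolmogorov width. The supremum is over all unit vectors, and the optimal space may change arbitrarily with $z$. Our question is the following: \emph{if every scalar functional of $s(\xi)$ is easy to reduce, is $s(\xi)$ itself easy to reduce?} Throughout, we assume only that $L(\xi)$ is uniformly bounded and that $A(\xi)$ has uniform stability and continuity constants $\alpha$ and $\beta$. We write $\kappa=\beta/\alpha$.

In a first part, we show that the answer is yes, provided that the dual space is combined with an interpolation of $Q(\xi)$. For every $k\ge1$ we obtain an estimate $\widetilde s(\xi)$ such that
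\begin{equation}\label{eq:intro}
\|s(\xi)-\widetilde s(\xi)\|_Z\le 20\beta\kappa\sqrt k\,w_k\,\|u(\xi)-\widetilde u(\xi)\|_V\qquad\forall\xi\in\Xi
\end{equation}
(Proposition \ref{prop:main}). Besides $\widetilde u(\xi)$, it uses fewer than $4k$ factorizations offline and two linear systems of size less than $8k$ online. These numbers do not depend on $\dim Z$, which may be infinite, and $L$ may even be the identity. The dual space and the interpolation coefficients both come from the reduced model of \emph{one} well-chosen complex scalar output. The factor $\sqrt k$ cannot be improved uniformly in $\dim Z$, and neither the dual space nor the interpolation can be dropped.

In a second part, we determine what a single dual space can achieve. Suppose that $\dim Z=l<\infty$ and $w_k\le(k+1)^{-\nu}$. Adding up $l$ scalar spaces guarantees a dual error $\varepsilon\le1$ with a dimension of order $l^{1+1/(2\nu)}\varepsilon^{-1/\nu}$. We prove that a dimension of order
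\[
l\,\varepsilon^{-1/\nu}\quad(\nu>1/2),\qquad l\log^2(2l)\,\varepsilon^{-2}\quad(\nu=1/2),\qquad l^{1/(2\nu)}\varepsilon^{-1/\nu}\quad(\nu<1/2)
\]
is sufficient, and is necessary in the worst case for small $\varepsilon$ (Proposition \ref{prop:rates}).

For one scalar output, it is known that greedy algorithms preserve the rates of the widths \cite{Binev,DPW}, and Neumayer and Ullrich \cite{NU} bound the error of a well-chosen set of snapshots by a single width. To apply such results to the operators $Q(\xi)$, one needs their widths in an operator norm. These can be estimated under holomorphy assumptions, in terms of the widths of the parameter set \cite{CD,LZ}. However, solution sets can be much more reducible than polynomial expansions suggest \cite{BC}, and the widths in operator norm need not tend to zero even when $w_2=0$ (Remark \ref{rmk:both}). The interpolation of inverse operators was studied by Zahm and Nouy \cite{ZN}, and is used in \cite{ZBN} for test spaces and error estimates. Its coefficients are computed from a random sketch, and are quasi-optimal in Frobenius norm for the chosen points. Here the error is measured in operator norm and is compared with the scalar widths.

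When $w_k=0$, the structure behind \eqref{eq:intro} is classical: it is the content of the lemmas of Flanders \cite{Flanders} and Amitsur \cite{Amitsur} on matrix spaces of bounded rank and locally linearly dependent operators, see \cite{dSP}. In Schatten norms, related splittings into a row part and a column part are given by the noncommutative Khintchine inequalities and Maurey factorization \cite{LPP,PR}. Applied to snapshot matrices, such splittings control averages over $\xi$. We need bounds for the worst pair $(\xi,z)$, and in the first part we also need an approximation made of snapshots.

Section \ref{sec:interp} contains the proof of \eqref{eq:intro} and of its optimality. Section \ref{sec:single} deals with a single dual space. Greedy constructions are analyzed in Section \ref{sec:greedy}.

\section{Estimation with a dual space and an interpolated dual variable}\label{sec:interp}

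The Hilbert spaces $V$, $W$ and $Z\neq\{0\}$ are real, $Z$ is identified with its dual, and $R_V:V\to V'$ is the Riesz map. The set $\Xi$ is any nonempty set. We assume that the operators $L(\xi)\in\mathcal L(V,Z)$ are uniformly bounded and that the $A(\xi)\in\mathcal L(V,W')$ are isomorphisms with
\begin{equation}\label{eq:stab}
\alpha\|y\|_W\le\|A(\xi)^*y\|_{V'}\le\beta\|y\|_W\qquad\forall y\in W,\ \xi\in\Xi,
\end{equation}
where $\alpha>0$. Then $Q(\xi)\in\mathcal L(Z,W)$. The widths in \eqref{eq:wk} are taken in $W$, with
$d_k(\mathcal K)=\inf_{\dim Y\le k}\sup_{x\in\mathcal K}\dist(x,Y)$. In particular $w_0=\sup_\xi\|Q(\xi)\|<\infty$.

We denote by $P_Y$ the orthogonal projection on $Y$, and we write $P^\perp=I-P$ for any orthogonal projection $P$. For an operator, $\|\cdot\|$ is the operator norm, $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm, and $\sigma_1\ge\sigma_2\ge\dots$ are the singular values.

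\subsection{Corrected primal-dual estimate}

In this subsection $\xi$ is fixed and omitted. We are given $\widetilde u\in V$, a finite-dimensional space $Y\subset W$ and an operator $\widehat Q\in\mathcal L(Z,W)$. Let $y\in Y$ solve
\begin{equation}\label{eq:y}
\langle AR_V^{-1}A^*y,y'\rangle=\langle b-A\widetilde u,y'\rangle\qquad\forall y'\in Y,
\end{equation}
and set
\begin{equation}\label{eq:stilde}
t=\widetilde u+R_V^{-1}A^*y,\qquad \widetilde s=Lt+\widehat Q^*(b-At).
\end{equation}
The associated dual residual is
\begin{equation}\label{eq:Delta}
\Delta=\sup_{\|h\|_Z=1}\Delta(h),\qquad\Delta(h)=\min_{y'\in Y}\|L^*h-A^*(\widehat Qh+y')\|_{V'}.
\end{equation}
For $\widehat Q=0$, $\widetilde s$ is the primal-dual estimate of \cite[Section 2.2]{ZBN} and $\Delta$ is the constant $\delta^L_Y$ of that paper. Its error bound extends directly.

\begin{proposition}\label{prop:basic}
We have $\|s-\widetilde s\|_Z\le\Delta\,\|u-\widetilde u\|_V$ and
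\begin{equation}\label{eq:equiv}
\alpha\|P_Y^\perp(Q-\widehat Q)\|\le\Delta\le\beta\|P_Y^\perp(Q-\widehat Q)\|.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:y}, $u-t$ is orthogonal to $R_V^{-1}A^*Y$, which contains $t-\widetilde u$. Hence $\|u-t\|_V\le\|u-\widetilde u\|_V$, and for $h\in Z$ and $y'\in Y$,
\[
(s-\widetilde s,h)_Z=\langle u-t,L^*h-A^*(\widehat Qh+y')\rangle .
\]
This gives the first bound. The second follows from $L^*=A^*Q$ and \eqref{eq:stab}.
\end{proof}

\subsection{Interpolation from one scalar output}\label{sec:design}

We extend all operators to the complexified spaces $Z_\C$, $W_\C$, and so on. This preserves \eqref{eq:stab}. Given points $\xi_1,\dots,\xi_m$ in $\Xi$, let $Q_j=Q(\xi_j)$, and for $x\in Z_\C$ and $\xi\in\Xi$ define the exterior products
\[
\omega(x)=Q_1x\wedge\dots\wedge Q_mx,\qquad\omega_\xi(x)=\omega(x)\wedge Q(\xi)x,
\]
with $\omega=1$ if $m=0$. Thus $\|\omega(x)\|^2$ is the Gram determinant of the vectors $Q_jx$. We recall that $\|\eta\wedge y\|\le\|\eta\|\,\|y\|$ for every $m$-vector $\eta$ and vector $y$, and that
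\begin{equation}\label{eq:wedge}
\|\omega(x)\wedge y\|=\|\omega(x)\|\,\dist\big(y,\spn(Q_1x,\dots,Q_mx)\big).
\end{equation}

A \emph{design} of size $m$ consists of $m$ points and a unit vector $z\in Z_\C$ such that the \emph{volume} $\|\omega(z)\|$ is positive. It defines a reduced basis model for the single dual solution $Q(\xi)z$, with space $X=\spn_\C(Q_1z,\dots,Q_mz)$ and coefficients
\begin{equation}\label{eq:coeff}
c(\xi)=\arg\min_{c\in\C^m}\Big\|L(\xi)^*z-A(\xi)^*\sum_{j=1}^mc_jQ_jz\Big\|_{V'_\C}.
\end{equation}
We reuse this model for the whole operator $Q(\xi)$, by setting
\begin{equation}\label{eq:YQ}
Y=\{\re x:x\in X\},\qquad\widehat Q(\xi)=\sum_{j=1}^m\re(c_j(\xi))\,Q_j .
\end{equation}
Then $\dim Y\le2m$ and $\widehat Q(\xi_j)=Q(\xi_j)$.

The next lemma is the main step. It says that a large error in any direction $h$ can be turned into a gain of volume, by rotating $z$ towards $h$. For a subspace $F\subset Z_\C$ and a function $p$, let $\|p\|_F$ be the supremum of $\|p(x)\|$ over the unit sphere of $F$.

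\begin{lemma}\label{lem:key}
Consider a design of size $m$, a point $\xi\in\Xi$ and a unit vector $h\in Z$. With $F=\spn_\C(z,h)$, we have
\begin{equation}\label{eq:key}
\|P_Y^\perp(Q(\xi)-\widehat Q(\xi))h\|_W\le4\kappa\sqrt{m+1}\;\frac{\|\omega\|_F}{\|\omega(z)\|}\;\frac{\|\omega_\xi\|_F}{\|\omega(z)\|}.
\end{equation}
\end{lemma}

\begin{proof}
Call $\rho_0\ge1$ and $\rho_1$ the two ratios in \eqref{eq:key}, and let $T=Q(\xi)-\sum_jc_j(\xi)Q_j$. Since $h$ is real, $(Q(\xi)-\widehat Q(\xi))h=\re(Th)$. The left-hand side of \eqref{eq:key} is therefore at most $\dist(Th,X)$. By \eqref{eq:wedge}, \eqref{eq:coeff} and \eqref{eq:stab},
\begin{equation}\label{eq:Tz}
\dist(Tz,X)=\dist(Q(\xi)z,X)\le\rho_1,\qquad\|Tz\|\le\kappa\rho_1 .
\end{equation}
This settles the case $\dim F=1$. Otherwise let $(z,z')$ be an orthonormal basis of $F$.

Let $p$ be a homogeneous holomorphic polynomial of degree $d\ge1$ on $F$, with values in a Hilbert space. On the circle $|\zeta|=d^{-1/2}$ we have $\|p(z+\zeta z')\|\le(1+1/d)^{d/2}\|p\|_F$. By Cauchy's estimate, the derivative $\dot p$ of $\zeta\mapsto p(z+\zeta z')$ at $0$ satisfies
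\begin{equation}\label{eq:bernstein}
\|\dot p\|\le\sqrt{ed}\,\|p\|_F ,
\end{equation}
which also holds for $d=0$.

Since $\omega(x)\wedge Q_jx=0$, we have $\omega_\xi(x)=\omega(x)\wedge Tx$ for \emph{every} $x\in F$. Differentiation gives
\[
\omega(z)\wedge Tz'=\dot\omega_\xi-\dot\omega\wedge Tz .
\]
We take norms and divide by $\|\omega(z)\|$. By \eqref{eq:wedge}, \eqref{eq:Tz} and \eqref{eq:bernstein},
\[
\dist(Tz',X)\le\sqrt{e(m+1)}\,\rho_1+\sqrt{em}\,\kappa\rho_0\rho_1\le2\kappa\sqrt{e(m+1)}\,\rho_0\rho_1 .
\]
Finally $\dist(Th,X)^2\le\dist(Tz,X)^2+\dist(Tz',X)^2$ by the Cauchy--Schwarz inequality, and $1+4e\le16$.
\end{proof}

Complex vectors are needed for \eqref{eq:bernstein}: on a real circle, the constant would be $d$ instead of $\sqrt{ed}$.

\subsection{Error bound in terms of the scalar widths}

Let $v_m$ be the supremum of the volumes of the designs of size $m$, with $v_m=0$ if there is none. We also introduce the geometric means
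\[
\overline w_m=\Big(\prod_{i=1}^mw_{\lfloor i/4\rfloor}\Big)^{1/m}.
\]
The following estimates concern one vector $z$ at a time. They adapt known arguments, see \cite{NU} for (b) and \cite{DPW} for (c).

\begin{lemma}\label{lem:volume}
\begin{itemize}
\item[(a)] Let $z\in Z_\C$, $\xi_1,\dots,\xi_N\in\Xi$ and $\mu_1,\dots,\mu_N\ge0$. For $k\ge0$, the operator from $\C^N$ to $W_\C$ with columns $\sqrt{\mu_a}\,Q(\xi_a)z$ satisfies $\sum_{i>2k}\sigma_i^2\le w_k^2\|z\|^2\sum_a\mu_a$.
\item[(b)] For $k\ge1$, $v_{4k}\le2w_k\,v_{4k-1}$.
\item[(c)] For $m\ge1$, $v_m^{1/m}\le\sqrt{2e}\;\overline w_m$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Write $z=z_1+\mathrm{i}z_2$ and let $w>w_k$. For $j=1,2$, choose $Y_j$ of dimension at most $k$ with $\sup_\xi\dist(Q(\xi)z_j,Y_j)\le w\|z_j\|$. Every $Q(\xi)z$ is within $w\|z\|$ of the complexification of $Y_1+Y_2$. We conclude by the Eckart--Young theorem, letting $w\to w_k$.

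(b) Consider a design of size $4k$, with Gram matrix $G$. Let $\delta_j$ be the distance from $Q_jz$ to the span of the other vectors. By (a) with $\mu_a=1$, we have $w_k>0$ and
\[
\sum_{j=1}^{4k}\delta_j^{-2}=\tr G^{-1}\ge\sum_{i=2k+1}^{4k}\sigma_i^{-2}\ge\frac{(2k)^2}{4kw_k^2}.
\]
So $\delta_j\le2w_k$ for some $j$, and the volume is at most $\delta_jv_{4k-1}$ by \eqref{eq:wedge}.

(c) For a design of size $m$, (a) with $k=\lfloor i/4\rfloor$ gives $\sigma_i^2\le(2m/i)\,w_{\lfloor i/4\rfloor}^2$. The volume is $\prod_i\sigma_i$, and $m^m/m!\le e^m$.
\end{proof}

We can now prove our first main result.

\begin{proposition}\label{prop:main}
For every $k\ge1$, there is a design of size $m<4k$ for which the space $Y$ and the interpolation $\widehat Q$ defined by \eqref{eq:YQ} satisfy
\begin{equation}\label{eq:main}
\sup_{\xi\in\Xi}\|P_Y^\perp(Q(\xi)-\widehat Q(\xi))\|\le20\,\kappa\sqrt k\,w_k .
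\end{equation}
Consequently, the estimate \eqref{eq:stilde} satisfies \eqref{eq:intro} for any $b(\xi)$ and any $\widetilde u(\xi)$.
\end{proposition}

\begin{proof}
Let $m$ be the largest integer less than $4k$ with $v_m>0$. It exists since $v_0=1$. We have $v_{m+1}\le2w_kv_m$, by Lemma \ref{lem:volume}(b) if $m=4k-1$, and because $v_{m+1}=0$ otherwise. Choose a design of size $m$ with $\|\omega(z)\|^2\ge\frac45v_m^2$. For all $\xi$ and $h$ we have $\|\omega\|_F\le v_m$ and $\|\omega_\xi\|_F\le v_{m+1}$. The right-hand side of \eqref{eq:key} is then at most
\[
4\kappa\sqrt{4k}\cdot\frac54\cdot\frac{v_{m+1}}{v_m}\le20\kappa\sqrt k\,w_k .
\]
The last assertion follows from Proposition \ref{prop:basic}.
\end{proof}

\begin{remark}[Online complexity]
Suppose that $A$, $b$ and $L$ have affine decompositions and that $\widetilde u(\xi)$ lies in a fixed reduced space. Then $b(\xi)-A(\xi)t(\xi)$ lies in a fixed finite-dimensional space, on which the $Q_j^*$ can be evaluated offline. Online, we solve \eqref{eq:y} and \eqref{eq:coeff}, and we form a linear combination of stored vectors of $Z$. Only this last step has a cost depending on $\dim Z$. The number of stored vectors grows with $k$, with the primal dimension and with the number of affine terms, and it may be significant.
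\end{remark}

If $c(\xi)$ is defined by the orthogonal projection of $Q(\xi)z$ on $X$, then \eqref{eq:Tz}, and hence \eqref{eq:main}, hold without the factor $\kappa$. To compare with all approximations of the same type, define
\[
E_n=\inf_{Y,\mathcal S}\ \sup_{\xi\in\Xi}\ \inf_{S\in\mathcal S}\|P_Y^\perp(Q(\xi)-S)\|,
\]
where $Y\subset W$ and $\mathcal S\subset\mathcal L(Z,W)$ are arbitrary subspaces of dimension at most $n$. Since $Y+\mathcal Sz$ has dimension at most $2n$ for each $z$, we obtain the two-sided comparison
\begin{equation}\label{eq:twosided}
w_{16k}\le E_{8k}\le20\sqrt k\,w_k .
\end{equation}

For symmetric problems, the scalar widths even control the inverse operators themselves.

\begin{corollary}[Symmetric case]
Suppose that $V=W=Z$, $L=I$ and $A(\xi)$ is symmetric, so that $w_k$ is the supremum of $d_k(\{A(\xi)^{-1}f:\xi\in\Xi\})$ over $\|f\|_{V'}=1$. Then, in operator norm and for $k\ge1$,
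\[
d_{40k^2}\big(\{A(\xi)^{-1}:\xi\in\Xi\}\big)\le40\sqrt k\,w_k .
\]
If $\{A(\xi):\xi\in\Xi\}$ is not relatively compact in operator norm, then $\inf_{k\ge1}\sqrt k\,w_k>0$.
\end{corollary}

\begin{proof}
We use \eqref{eq:main} without the factor $\kappa$. Both $Q(\xi)=A(\xi)^{-1}R_V$ and $T=Q(\xi)-\widehat Q(\xi)$ are self-adjoint, so $\|T-P_YTP_Y\|\le2\|P_Y^\perp T\|$. The operators $\widehat Q(\xi)+P_YTP_Y$ lie in a fixed space of dimension at most $4k+4k(8k+1)\le40k^2$. This proves the bound. If $\inf_k\sqrt k\,w_k=0$, the bounded set of inverses is thus relatively compact. So is the set of the $A(\xi)$, because $\|A(\xi)-A(\xi')\|\le\beta^2\|A(\xi)^{-1}-A(\xi')^{-1}\|$.
\end{proof}

\subsection{Optimality}\label{sec:opt}

Our examples are obtained as follows. Let $H$ be a Hilbert space and let $B(\xi)\in\mathcal L(Z,H)$ satisfy $\|B(\xi)\|\le1/2$. On $V=W=Z\oplus H$, identified with its dual, set
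\begin{equation}\label{eq:embed}
A(\xi)=\begin{pmatrix}I&B(\xi)^*\\B(\xi)&I\end{pmatrix}^{-1},\qquad L(z,y)=z .
\end{equation}
This problem is symmetric and coercive with $\kappa\le3$, $L$ does not depend on $\xi$, and $Q(\xi)z=(z,B(\xi)z)$. With obvious notation, $w_{k+1}(Q)\le w_k(B)$. Projecting on $H$ shows that $E_n(Q)\ge E_n(B)$.

We write $y\otimes x$ for the operator $z\mapsto(x,z)_Z\,y$. We also use a consequence of Bessel's inequality:
\begin{equation}\label{eq:bessel}
\max_{i\le2n}\dist(e_i,Y)\ge1/\sqrt2\qquad\text{if $e_1,\dots,e_{2n}$ are orthonormal and $\dim Y\le n$.}
\end{equation}

\begin{proposition}\label{prop:sharp}
For every nonincreasing sequence $(\eta_i)_{i\ge1}$ in $(0,1/2]$, there is a problem of the form \eqref{eq:embed}, with $\dim Z=\infty$, such that
\[
w_{2k}\le\eta_k/\sqrt k\qquad\text{and}\qquad E_n\ge\eta_{2n}/2\qquad\forall k,n\ge1 .
\]
\end{proposition}

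\begin{proof}
Let $(x_{ij})_{i,j\ge1}$ and $(y_i)_{i\ge1}$ be orthonormal bases of $Z$ and $H$. The parameter is the pair $(i,j)$, and $B_{ij}=\eta_i\,y_i\otimes x_{ij}$. For a unit vector $z$, at most $k-1$ indices $i$ satisfy $\sum_j(x_{ij},z)^2>1/k$. The corresponding $y_i$, together with $y_1,\dots,y_k$, span a space within $\eta_k/\sqrt k$ of every $B_{ij}z$. Hence $w_{2k-1}(B)\le\eta_k/\sqrt k$.

Now let $Y\subset H$ and $\mathcal S\subset\mathcal L(Z,H)$ have dimension at most $n$. By \eqref{eq:bessel}, there is $i\le2n$ with $\lambda=\|P_Y^\perp y_i\|\ge1/\sqrt2$. Let $y=P_Y^\perp y_i/\lambda$. For $S\in\mathcal S$,
\[
\|P_Y^\perp(B_{ij}-S)\|\ge\|(B_{ij}-S)^*y\|=\|\eta_i\lambda x_{ij}-S^*y\| .
\]
The vectors $S^*y$ form a space of dimension at most $n$. By \eqref{eq:bessel} again, there is $j$ for which the right-hand side is at least $\eta_{2n}/2$ for all $S$.
\end{proof}

With $\eta_i=\frac12i^{1/2-\nu}$ and $\nu\ge1/2$, we get $w_k=O(k^{-\nu})$ and $E_n\ge c\,n^{1/2-\nu}$. The factor $\sqrt k$ in \eqref{eq:main} and \eqref{eq:twosided} is therefore optimal, even if the snapshots are replaced by arbitrary operators.

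\begin{remark}[Both ingredients are needed]\label{rmk:both}
Take $B_j=\frac12\,y\otimes x_j$ in \eqref{eq:embed}, with $y$ a unit vector and $(x_j)_{j\ge1}$ an orthonormal basis of $Z$. Then $w_2=0$, so Proposition \ref{prop:main} gives an exact method. A finite-dimensional dual space alone leaves an error $\|P_Y^\perp Q(\xi)\|\ge1$, because the first component of $Q(\xi)$ is the identity. A finite-dimensional space of operators alone leaves a uniform error of at least $1/2$, because $\sup_j\dist(x_j,F)=1$ for every finite-dimensional $F\subset Z$.
\end{remark}

\section{Dimension of a single dual space}\label{sec:single}

We now return to the method of \cite{ZBN}, for which $\widehat Q=0$, and we assume that $\dim Z=l<\infty$. By \eqref{eq:equiv}, the best value of $\sup_\xi\delta_Y^L(\xi)$ in dimension $n$ lies between $\alpha D_n$ and $\beta D_n$, where
\[
D_n=\inf_{\dim Y\le n}\sup_{\xi\in\Xi}\|P_Y^\perp Q(\xi)\|=d_n(\mathcal K),\qquad\mathcal K=\{Q(\xi)z:\xi\in\Xi,\ \|z\|_Z=1\}.
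\]
The sum of $l$ scalar spaces, one for each vector of an orthonormal basis of $Z$, gives $D_{kl}\le\sqrt l\,w_k$. We show how much of the factor $\sqrt l$ can be removed.

\subsection{Upper bound}

We need two auxiliary lemmas. The first is a standard convex relaxation.

\begin{lemma}\label{lem:minimax}
Suppose that for each finitely supported probability measure $\mu$ on $\mathcal K$ there is a space $Y$ with $\dim Y\le n$ and $\int\dist(x,Y)^2d\mu\le\varepsilon^2$. Then $d_{2n}(\mathcal K)\le\sqrt2\,\varepsilon$.
\end{lemma}

\begin{proof}
The self-adjoint operators $T$ on $W$ with $0\le T\le I$ and $\tr T\le n$ form a convex set, compact in the weak operator topology. The function $\int(x-Tx,x)_W\,d\mu$ is affine in $\mu$, and affine and continuous in $T$. By the minimax theorem \cite{Fan}, one such $T$ satisfies $(x-Tx,x)_W\le\varepsilon^2$ for all $x\in\mathcal K$. Its eigenvectors with eigenvalues greater than $1/2$ span a space $Y$ with $\dim Y\le2n$ and $P_Y^\perp\le2(I-T)$.
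\end{proof}

The second is a finite-rank form of the row and column splittings of \cite{LPP,PR}. It serves only as a tool here, and we include a proof of the version we need.

\begin{lemma}\label{lem:split}
Let $M$ be a linear map from $Z_\C$ to a space of complex matrices. Let $j\ge1$ and $\varepsilon>0$, and suppose that $\sum_{i>j}\sigma_i(M(z))^2\le\varepsilon^2\|z\|^2$ for all $z$. Then there are orthogonal projections $P$ and $\Pi$ of rank at most $2j$ such that $\|P^\perp M(z)\Pi^\perp\|_\HS\le3\varepsilon\|z\|$ for all $z$.
\end{lemma}

\begin{proof}
By scaling, assume that $\varepsilon^2=j$. Let $z_0$ maximize $f(z)=\log\det(I+M(z)^*M(z))$ on the unit sphere, and set $M_0=M(z_0)$ and $G=I+M_0^*M_0$. Let $P$ and $\Pi$ project on the leading $\min(2j,\operatorname{rank}M_0)$ left and right singular vectors of $M_0$. Then $\|P^\perp M_0\Pi^\perp\|_\HS\le\varepsilon$. Since $\sigma_{2j+1}(M_0)\le1$, we also have
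\begin{equation}\label{eq:order}
G^{-1}\ge\tfrac12\Pi^\perp,\qquad(I+M_0M_0^*)^{-1}\ge\tfrac12P^\perp .
\end{equation}
Let $z_1\perp z_0$ be a unit vector and $M_1=M(z_1)$. In the Taylor expansion of $f\big((z_0+\zeta z_1)/\sqrt{1+|\zeta|^2}\big)$ in $\zeta$ and $\bar\zeta$, the coefficient of $\zeta\bar\zeta$ is
\[
\tr\big(G^{-1}(M_1^*M_1-M_0^*M_0)\big)-\tr\big(G^{-1}M_1^*M_0G^{-1}M_0^*M_1\big).
\]
It is nonpositive, since $\zeta=0$ is a maximum. Using $I-M_0G^{-1}M_0^*=(I+M_0M_0^*)^{-1}$, we obtain
\[
\tr\big(G^{-1}M_1^*(I+M_0M_0^*)^{-1}M_1\big)\le\sum_i\frac{\sigma_i(M_0)^2}{1+\sigma_i(M_0)^2}\le2j .
\]
By \eqref{eq:order}, $\|P^\perp M_1\Pi^\perp\|_\HS^2\le8\varepsilon^2$. We conclude by splitting $z$ along $z_0$ and its orthogonal complement, and applying the Cauchy--Schwarz inequality.
\end{proof}

Lemma \ref{lem:split} concerns one vector $z$ at a time, whereas in $\mathcal K$ the vector $z$ may vary with $\xi$. We deal with this by applying the lemma at all scales between $k$ and $kl$. The weighting of the scales is in the spirit of \cite{KU}.

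\begin{proposition}\label{prop:single}
If $\dim Z=l<\infty$, then for every $k\ge1$,
\begin{equation}\label{eq:single}
D_{56kl}\le9\sum_{i=0}^{\lfloor\log_2l\rfloor}2^{i/2}\,w_{2^ik}.
\end{equation}
\end{proposition}

\begin{proof}
Let $q=\lfloor\log_2l\rfloor$ and choose numbers $\varepsilon_i>w_{2^ik}$ for $0\le i\le q$. Consider a probability measure with weights $\mu_a$ at the points $Q(\xi_a)z_a$ of $\mathcal K$, $1\le a\le N$. For $z\in Z_\C$, let $M(z):\C^N\to W_\C$ have columns $\sqrt{\mu_a}\,Q(\xi_a)z$. These operators take their values in a common finite-dimensional space. We have to approximate the real vectors $x_a=M(z_a)e_a$, where $(e_a)$ is the canonical basis of $\C^N$.

By Lemma \ref{lem:volume}(a), Lemma \ref{lem:split} applies with $j=2^{i+1}k$ and $\varepsilon=\varepsilon_i$. For each $i$, it gives a left and a right subspace of dimension at most $2^{i+2}k$. Let $P$ project on the sum of all the left subspaces, and let $\Pi_i$ project on the sum of the right subspaces of levels $0,\dots,i$. Then $\operatorname{rank}P\le8kl$. The projections $\Gamma_i=\Pi_{i+1}-\Pi_i$ are mutually orthogonal, with $\Gamma_i\le\Pi_i^\perp$ and $\operatorname{rank}\Gamma_i\le2^{i+3}k$. For an orthonormal basis $(f_r)$ of $Z$,
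\begin{equation}\label{eq:levels}
\sum_{r=1}^l\|P^\perp M(f_r)\Pi_i^\perp\|_\HS^2\le9l\varepsilon_i^2 .
\end{equation}
We write $x_a=x_a'+x_a''+x_a'''$, with
\[
x_a'=M(z_a)\Pi_0e_a+PM(z_a)\Pi_0^\perp e_a,\quad
x_a''=\sum_{i<q}P^\perp M(z_a)\Gamma_ie_a,\quad
x_a'''=P^\perp M(z_a)\Pi_q^\perp e_a .
\]

The vectors $x_a'$ lie in a common space of dimension at most $4kl+8kl$. By the Cauchy--Schwarz inequality and \eqref{eq:levels},
\[
\Big(\sum_a\|x_a'''\|^2\Big)^{1/2}\le3\sqrt l\,\varepsilon_q\le6\cdot2^{q/2}\varepsilon_q .
\]

For the vectors $x_a''$, let $\Sigma=\sum_{i<q}2^{i/2}\varepsilon_i$ and $\tau_i=(2^{i/2}/\varepsilon_i)^{1/2}$. On the Hilbert tensor product $Z_\C\otimes\C^N$, define an operator $\Phi$ and vectors $g_a$ by
\[
\Phi(z\otimes e)=\sum_{i<q}\tau_iP^\perp M(z)\Gamma_ie,\qquad g_a=z_a\otimes\sum_{i<q}\tau_i^{-1}\Gamma_ie_a .
\]
The orthogonality of the $\Gamma_i$ and \eqref{eq:levels} give $x_a''=\Phi g_a$ and
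\[
\|\Phi\|_\HS^2\le\sum_{i<q}9l\tau_i^2\varepsilon_i^2=9l\Sigma,\qquad
\sum_a\|g_a\|^2=\sum_{i<q}\tau_i^{-2}\operatorname{rank}\Gamma_i\le8k\Sigma .
\]
Let $X'$ be spanned by the first $2kl$ left singular vectors of $\Phi$, or by all of them if there are fewer. Then $\|P_{X'}^\perp\Phi\|^2\le9\Sigma/(2k)$, so that $\sum_a\dist(x_a'',X')^2\le36\Sigma^2$.

Altogether, there is a complex space $X$ of dimension at most $14kl$ with
\[
\Big(\sum_a\dist(x_a,X)^2\Big)^{1/2}\le6\sum_{i=0}^q2^{i/2}\varepsilon_i .
\]
The same bound holds for the real space $\re X$, of dimension at most $28kl$. We apply Lemma \ref{lem:minimax}, note that $6\sqrt2\le9$, and let $\varepsilon_i\to w_{2^ik}$.
\end{proof}

\subsection{Exact dependence on the number of outputs}

For $\nu>0$, let
\[
\Lambda_\nu(l)=\begin{cases}l^\nu&\text{if }\nu>1/2,\\ \sqrt l\,\log(2l)&\text{if }\nu=1/2,\\ \sqrt l&\text{if }\nu<1/2.\end{cases}
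\]
Up to factors depending only on $\nu$, this is $l^\nu\sum_{0\le i\le\log_2l}2^{i(1/2-\nu)}$. Our second main result shows that \eqref{eq:single} is sharp for every algebraic rate.

\begin{proposition}\label{prop:rates}
For every $\nu>0$, there are constants $c_\nu,C_\nu>0$ with the following properties.
\begin{itemize}
\item[(a)] If $\dim Z=l$ and $w_k\le(k+1)^{-\nu}$ for all $k\ge0$, then $D_n\le C_\nu\Lambda_\nu(l)\,n^{-\nu}$ for all $n\ge1$.
\item[(b)] For every $l\ge1$ and every $n\ge n_0(l,\nu)$, there is a symmetric coercive problem, with $\kappa\le3$ and $L$ independent of $\xi$, which satisfies the assumptions of (a) and for which $D_n\ge c_\nu\Lambda_\nu(l)\,n^{-\nu}$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) If $n\ge56l$, apply \eqref{eq:single} with $k=\lfloor n/(56l)\rfloor$. Otherwise, use $D_n\le w_0\le1$.

(b) We may assume that $l=2^q$, by extending the operators $B$ below by zero. Fix an even integer $p>2/\nu$, and let $\theta=2\,(p-1)!!$ and $K=\lceil2n/l\rceil$. For $n$ large enough, there are $K$ orthonormal bases $(x_{aj})_{j\le l}$ of $Z$, $1\le a\le K$, such that
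\begin{equation}\label{eq:moment}
\frac1{Kl}\sum_{a,j}\big(\sqrt l\,(x_{aj},z)_Z\big)^p\le\theta\qquad\text{for all unit vectors }z .
\end{equation}
Indeed, draw the bases independently from the Haar measure. The left-hand side is a polynomial of degree $p$ in $z$. As $K\to\infty$, its coefficients converge almost surely to those of its expectation, which is at most $(p-1)!!$ on the unit sphere.

Let $(y_{aj})$ be an orthonormal basis of $H=\mathbb{R}^{Kl}$. At level $i\in\{0,\dots,q\}$, split $\{1,\dots,l\}$ into $2^i$ blocks $J$ of equal size, and let $J_i(j)$ be the block containing $j$. There are $N_i=K2^i$ pairs $(a,J)$ at this level. For each of them set
\[
G_{aJ}\,z=2^{i/2}\sum_{j\in J}(x_{aj},z)_Z\,y_{aj}.
\]
The parameter is the pair $(a,j)$, and we define
\[
B_{aj}=\sum_{i=0}^qN_i^{-\nu}\,G_{aJ_i(j)} .
\]
We have $B_{aj}x_{aj}=K^{-\nu}\sum_i2^{i(1/2-\nu)}y_{aj}$. For $n\ge l$ we also have $2n\le Kl\le3n$. Hence \eqref{eq:bessel} gives $D_n(B)\ge c\,\Lambda_\nu(l)n^{-\nu}$, where $c>0$ depends only on $\nu$.

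We now bound the scalar widths of $B$. Fix a unit vector $z$. The number $\|G_{aJ}z\|^2$ is the mean of $l\,(x_{aj},z)_Z^2$ over $j\in J$. By Jensen's inequality and \eqref{eq:moment}, the mean of $\|G_{aJ}z\|^p$ over the pairs of any level is at most $\theta$. Given $k\ge0$, let $\lambda=(k+1)/(3+2\theta)$, and select the following vectors:
\begin{itemize}
\item at the levels with $N_i\le\lambda$, all the $G_{aJ}z$. There are at most $2\lambda$ of them.
\item at the levels with $N_i>\lambda$, the $G_{aJ}z$ of norm greater than $(N_i/\lambda)^{2/p}$. By Markov's inequality there are at most $\theta\lambda^2/N_i$ at level $i$, hence at most $2\theta\lambda$ in total.
\end{itemize}
Fewer than $k+1$ vectors are selected. The distance from any $B_{aj}z$ to their span is at most
\[
\sum_{i:\,N_i>\lambda}N_i^{-\nu}(N_i/\lambda)^{2/p}\le\frac{\lambda^{-\nu}}{1-2^{2/p-\nu}} .
\]
Thus $w_k(B)\le C(k+1)^{-\nu}$ for all $k\ge0$, where $C$ depends only on $\nu$.

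Finally, we divide $B$ by $2C$ and use \eqref{eq:embed}. Then $w_0(Q)\le3/2$, $w_{k+1}(Q)\le w_k(B)$, and $D_n(Q)\ge D_n(B)$ by projection on $H$. Multiplying $L$ by a constant depending only on $\nu$ ensures that $w_k\le(k+1)^{-\nu}$.
\end{proof}

\section{Greedy constructions}\label{sec:greedy}

As in \cite{ZBN}, we measure the offline complexity by the number of parameter values at which $A(\xi)$ is factorized. This does not count the evaluation of the dual residuals, whose cost depends on $\dim Z$. Our bounds involve the means $\overline w_m$, which inherit the usual rates of the scalar widths. If $w_k\le C(k+1)^{-\nu}$, then $\overline w_m\le C(4e/m)^\nu$. If $w_k\le Ce^{-ck^\nu}$, then $\overline w_m\le C'e^{-c'm^\nu}$ for some $C',c'>0$.

\subsection{Construction of a design}

The proof of Proposition \ref{prop:main} maximizes a volume globally. Algorithm \ref{alg:design} only maximizes over the unit sphere of a complex space of dimension at most two. We write $\Delta(\xi,h)$ for the residual $\Delta(h)$ of \eqref{eq:Delta} at the parameter $\xi$, with $Y$ and $\widehat Q$ given by the current design.

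\begin{algorithm}[ht!]
\begin{algorithmic}[1]
\REQUIRE A tolerance $\varepsilon>0$ and a unit vector $z\in Z$
\STATE Start with $m=0$ points
\WHILE{there are $\xi\in\Xi$ and a unit vector $h\in Z$ with $\Delta(\xi,h)>\varepsilon$}
\STATE Choose any such pair and set $F=\spn_\C(z,h)$
\IF{$\|\omega\|_F\le2\|\omega(z)\|$}
\STATE Factorize $A(\xi)$, set $\xi_{m+1}=\xi$, $\omega\leftarrow\omega_\xi$ and $m\leftarrow m+1$
\ENDIF
\STATE Replace $z$ by a maximizer of $\|\omega(\cdot)\|$ on the unit sphere of $F$
\ENDWHILE
\end{algorithmic}
\caption{Greedy construction of a design}
\label{alg:design}
\end{algorithm}

\begin{proposition}\label{prop:greedy}
Suppose that $19\beta\kappa\sqrt{m_0}\;\overline w_{m_0}\le\varepsilon$ for some $m_0\ge1$. Then Algorithm \ref{alg:design} stops with $m<m_0$ points, and the resulting estimate satisfies
\[
\|s(\xi)-\widetilde s(\xi)\|_Z\le\varepsilon\|u(\xi)-\widetilde u(\xi)\|_V\qquad\forall\xi\in\Xi .
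\]
If $m\ge1$, at most $m\log_2(19\beta\kappa\sqrt m\,\overline w_m/\varepsilon)$ iterations add no point.
\end{proposition}

\begin{proof}
An iteration which adds no point at least doubles the volume. It cannot occur when $m=0$. If an iteration adds the $j$-th point, then \eqref{eq:stab} and Lemma \ref{lem:key} give, before the update,
\[
\varepsilon<\Delta(\xi,h)\le8\beta\kappa\sqrt j\;\frac{\|\omega_\xi\|_F}{\|\omega(z)\|}.
\]
The volume is thus multiplied by more than $\varepsilon/(8\beta\kappa\sqrt j)$, and in particular it stays positive. After $m\ge1$ additions and $N$ other iterations, Lemma \ref{lem:volume}(c) yields
\[
2^N\Big(\frac{\varepsilon}{8\beta\kappa\sqrt m}\Big)^m<v_m\le(\sqrt{2e}\;\overline w_m)^m .
\]
Since $8\sqrt{2e}\le19$, we get $2^{N/m}\varepsilon<19\beta\kappa\sqrt m\,\overline w_m$. This excludes $m=m_0$ and bounds $N$. The error bound follows from the stopping criterion and Proposition \ref{prop:basic}.
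\end{proof}

If $w_k=O(k^{-\nu})$ with $\nu>1/2$, the algorithm uses $O(\varepsilon^{-1/(\nu-1/2)})$ factorizations. By Proposition \ref{prop:sharp}, no choice of design gives a better order uniformly in $\dim Z$. If $w_k=O(e^{-ck^\nu})$, it uses $O(|\log\varepsilon|^{1/\nu})$ factorizations. In both cases the constants do not depend on $\dim Z$.

\subsection{Construction of a single dual space}

Two enrichment strategies are proposed in \cite{ZBN}. The \emph{full} enrichment adds the range of $Q(\xi)$ to the dual space, and the \emph{partial} enrichment adds one vector $Q(\xi)h$. We consider them for a finite training set $\Xi$ and $\dim Z=l<\infty$. We assume that the selection maximizes the dual residual alone, whereas \cite{ZBN} uses its product with the primal residual.

\begin{proposition}[Full enrichment]
Let $Y_0=\{0\}$ and $Y_j=Y_{j-1}+\operatorname{range}Q(\xi_j)$, where $\xi_j$ maximizes $\delta^L_{Y_{j-1}}(\xi)$. Then for $m\ge1$,
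\[
\max_{\xi\in\Xi}\delta^L_{Y_m}(\xi)\le5\beta\sqrt{\min(m,l)}\;\overline w_m .
\]
\end{proposition}

\begin{proof}
Let $\delta$ be the left-hand side, which we may assume positive. For $j\le m$ we have $\|P_{Y_{j-1}}^\perp Q_j\|\ge\delta/\beta$. So there is a unit vector $y_j\perp Y_{j-1}$ such that $(y_j,Q_jz)_W=(x_j,z)_Z$ for all $z$, with $\|x_j\|\ge\delta/\beta$. By \eqref{eq:wedge},
\[
\|\omega(z)\|\ge\prod_{j=1}^m|(x_j,z)_Z|\qquad\forall z\in Z .
\]
We bound this product by the averaging argument used for polarization constants \cite{PappasRevesz}. Let $g$ be a standard Gaussian vector in the span of the $x_j$, whose dimension is $d\le\min(m,l)$. Its coordinates satisfy $\mathbb E\log|g_1|\ge-\log2$, and $\mathbb E\log\|g\|\le\log\sqrt d$. Hence, for some realization of $z=g/\|g\|$, the product is at least $(\delta/(2\beta\sqrt d))^m$. We conclude by Lemma \ref{lem:volume}(c), since $2\sqrt{2e}\le5$.
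\end{proof}

\begin{remark}[Partial enrichment]
By \eqref{eq:stab}, the partial enrichment is a weak greedy algorithm for the compact set $\mathcal K$, with parameter $1/\kappa$. For a compact subset of the unit ball of a Hilbert space with widths at most $C_0n^{-\nu}$, $C_0\ge1$, such an algorithm has errors at most $C(\nu,\kappa)C_0n^{-\nu}$ \cite{Binev,DPW}. It therefore attains the bound of Proposition \ref{prop:rates}(a), up to a factor depending only on $\nu$ and $\kappa$.
\end{remark}

\section{Conclusion}

For uniformly well-posed problems, the scalar widths control the reduction of a vector-valued variable of interest. A dual space combined with an interpolation of the dual variable gives a squared effect, with a number of factorizations and system sizes that do not depend on the number of outputs. Compared with the scalar case, the loss in the rate is a factor $\sqrt k$, which cannot be avoided in general. With a single dual space and scalar widths of order $k^{-\nu}$, the worst-case dimension is proportional to the number of outputs when $\nu>1/2$, and grows faster otherwise.

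The constants have not been optimized, and Algorithm \ref{alg:design} has not been tested numerically. The lower bounds use specially constructed operators, so particular classes of partial differential equations may admit better estimates.

\end{document}
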